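# The Dynamic Large-Update Interior-Point Method Without Its Line Search Can Jam for Every Step Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic large-update method of Peng and Terlaky targets the harmonic mean of the complementarity products whenever the iterate is far from the central path. With a safeguarding line search it solves linear optimization (LO) problems in $\mathcal O(n^{2/3}\log\frac n\varepsilon)$ iterations. We show that this search cannot be replaced by a step of any fixed fraction of the distance to the boundary. For every fraction and every neighborhood parameter $\tau\ge10$, we construct an LO problem with rational data on which the resulting method converges to a non-optimal pair. The starting point is specially chosen, and it can lie arbitrarily deep inside the Peng–Terlaky neighborhood.

We also estimate how far the target may move from the arithmetic mean $\mu_{gap}$ towards the harmonic mean $\mu_h$. For uniformly gap-reducing targets proportional to $\mu_{gap}^{1-\theta}\mu_h^\theta$, every fixed fraction gives global linear convergence if $\theta<3/4$. If $\theta>15/16$, every fixed fraction fails from some starting point of a problem with eleven variables.

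**Keywords:** Linear Optimization, Primal-Dual Interior-Point Method, Self-Regular Function, Ratio Test, Jamming.

*AMS Subject Classification:* 90C05, 90C51

## 1 Introduction

We consider the LO problem and its dual

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\Re^{m\times n}$ has full row rank. For a strictly feasible pair $(x,s)$ put $w_i=x_is_i$ and

$$\mu_{gap}=\frac1n\sum_i w_i,\qquad \mu_h=\frac n{\sum_i w_i^{-1}},\qquad \rho=\frac{\mu_{gap}}{\mu_h}.$$

Then $\rho\ge1$, with equality exactly on the central path. The interior-point method (IPM) of Peng and Terlaky [6] works in the neighborhood $\rho\le\tau$, where $\tau\ge10$. It uses the self-regular direction [5] given by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu^2x^{-1}s^{-1}-xs.\tag{1}$$

Its target is $\mu=\varphi_\tau(\rho)\mu_{gap}$, where

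$$\varphi_\tau(\rho)=\begin{cases}\dfrac2{\tau+1+\sqrt{(\tau+1)^2-4\rho}},&\rho<\tau/2,\\[2mm] 1/\rho,&\rho\ge\tau/2.\end{cases}$$

Thus $\mu=\mu_h$ far from the central path. This choice is motivated by the proximity function of [6]. That function takes equal values at $\mu_{gap}$ and $\mu_h$, and is smallest at $\mu^*=\sqrt{\mu_{gap}\mu_h}$.

The iteration bound of [6] is proved for a line search that decreases the proximity and enforces $\rho\le\tau$. Solvers prefer the step $\lambda\alpha_{\max}$, where $\alpha_{\max}$ is the maximal feasible step and $\lambda<1$ is fixed. Peng and Terlaky report that $0.95\alpha_{\max}$ usually keeps their iterates in the neighborhood. One may therefore hope that their result extends to this rule, at least for small $\lambda$. We show that even convergence is lost.

Call $\varphi:[1,\infty)\to(0,\infty)$ a *target rule* if $\sup_\rho\rho\varphi(\rho)^2<1$. By (1), a step $\alpha$ with target $\varphi(\rho)\mu_{gap}$ multiplies the duality gap by

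$$1-\alpha\big(1-\rho\varphi(\rho)^2\big).\tag{2}$$

Hence the gap decreases and $\alpha_{\max}$ is finite. The function $\varphi_\tau$ is a target rule, and

$$\frac1{(\tau+1)\rho}\le\varphi_\tau(\rho)\le\frac1\rho.\tag{3}$$

---

**Algorithm 1**

**Input:** a target rule $\varphi$; a fraction $\lambda\in(0,1)$; a strictly feasible $(x,y,s)$.

**repeat**

- $\mu:=\varphi(\rho)\mu_{gap}$;
- solve (1);
- $(x,y,s):=(x,y,s)+\lambda\alpha_{\max}(\Delta x,\Delta y,\Delta s)$.

---

We say that a run *jams* if it converges to a pair with positive duality gap.

**Theorem 1.1** *Let $\tau\ge10$ and $\lambda,\varepsilon\in(0,1)$. There are an LO problem with rational data and a strictly feasible starting point with $\rho\le1+\varepsilon$ from which Algorithm 1 with $\varphi=\varphi_\tau$ jams. The limiting gap is at least $1-\varepsilon$ times the initial gap.*

The problem and its dimension depend on $\tau,\lambda,\varepsilon$. The starting point has real coordinates, and a small proportion of its products are very small, as the neighborhood of [6] permits. The next theorem traces the failure to the choice of target.

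**Theorem 1.2** *Let $\lambda\in(0,1)$ and let $\varphi$ be a target rule.*

*(i) Suppose that $\varphi(\rho)\ge c_0\rho^{-\theta}$ with $c_0>0$ and $\theta<3/4$. Then in every run of Algorithm 1 the gap tends to zero linearly. The rate depends only on $n,\lambda,\varphi$ and the initial value of $\rho$.*

*(ii) Suppose that $\varphi$ is continuous for large $\rho$ and that $\varphi(\rho)=\mathcal O(\rho^{-\theta})$ with $\theta>15/16$. Then Algorithm 1 jams from some strictly feasible point of a rational problem with $n=11$ and $m=6$.*

In particular, the target $\sigma\mu^*$ with fixed $\sigma\in(0,1)$ gives global convergence for every fraction. The rule $\varphi_\tau$ gives it for none.

The closest earlier examples concern other directions. Primal affine scaling converges for fractions up to $2/3$ [8]. Its dual estimates can fail to converge for larger fractions [2], and Mascarenhas [3] showed that it can miss the optimum for the fraction $0.999$. The idea of a shrinking zigzag, which we also use, appears in [2, 3]. Muramatsu and Vanderbei [4] gave failures of primal-dual affine scaling in semidefinite optimization. In LO, Mehrotra-type corrector terms can cause very short steps [7] or non-convergence [1]. Algorithm 1 has no corrector, its centering term is positive, and its primal and dual steps are equal. We know of no earlier jamming example in LO for a feasible method with these properties.

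The paper is organized as follows. Section 2 proves Theorem 1.2(i) and introduces variables with multiplicities. Section 3 constructs the small problem and proves Theorem 1.2(ii). In Section 4 we reach the jam from inside the neighborhood. Section 5 contains concluding remarks.

Products and inverses of vectors are taken coordinatewise, and $\|\cdot\|$ is the 2-norm. A superscript $+$ marks a value after one step.

## 2 Properties of the Dynamic Target

It is convenient to write the last equation of (1) as

$$\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=g_i-1,\tag{4}$$

where $g_i=(\mu/w_i)^2$. Put $t_i=w_i(g_i-1)$.

**Lemma 2.1** *A step $0\le\alpha\le\lambda\alpha_{\max}$ satisfies*

$$\max\{(1-\lambda)^2w_i,\ (1-\lambda)\alpha t_i\}\le w_i^+\le w_ie^{\alpha g_i}.$$

**Proof:** The factors $x_i^+/x_i$ and $s_i^+/s_i$ are at least $1-\lambda$, and their sum is $\Sigma=2+\alpha(g_i-1)$. Their product is therefore at least $(1-\lambda)^2$, at least $(1-\lambda)(\Sigma-1+\lambda)$, and at most $\Sigma^2/4$. $\square$

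We next show that if $\theta<3/4$, a well separated group of small products cannot lose weight.

**Proof of Theorem 1.2(i):** For an index set $I$ write $w(I)=\sum_{i\in I}w_i$, and similarly $t(I)$. Let $L=(1-\lambda)^{-2}$ and choose $K>L$ with $n(K/L-1)^{-3}\le(1-\lambda)/2$. Define

$$\Lambda=\min_{I\ne\emptyset}K^{-|I|}\,\frac{w(I)}{x^Ts}.$$

We claim that $\Lambda^+\ge\Lambda$ whenever $\Lambda\le\Lambda_0$, for a suitable $\Lambda_0=\Lambda_0(n,\lambda,\varphi)>0$.

Scale so that $x^Ts=1$. Since the gap decreases, it suffices to prove $w^+(I)\ge K^{|I|}\Lambda$ for all $I$. By Lemma 2.1 we may assume that $W:=w(I)<LK^{|I|}\Lambda$. The definition of $\Lambda$ then gives

$$w_i\ge(K/L-1)W\quad(i\notin I),\qquad w_{\min}\ge K^{-n}W/L.$$

Since $\mu_h\ge w_{\min}$, we have $\mu\ge c_1W^\theta$ with $c_1=c_1(n,\lambda,\varphi)>0$. Because $\theta<3/4$, a small $\Lambda_0$ ensures that $\mu^2\ge2W^2$ and $W^3/\mu^4\le(1-\lambda)/2$. Hence $t(I)\ge\mu^2/(2W)$, and

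$$E:=\sum_{i\notin I}\frac{t_i^2}{4w_i}\le\frac14\Big(1+\sum_{i\notin I}\frac{\mu^4}{w_i^3}\Big)\le\frac{(1-\lambda)\mu^4}{4W^3}\le\frac{(1-\lambda)t(I)^2}{W}.$$

From $\Delta x^T\Delta s=0$ and $\Delta x_i\Delta s_i\le t_i^2/(4w_i)$ we obtain

$$w^+(I)\ge W+\alpha t(I)-\alpha^2E.$$

If $\alpha E\le t(I)$, this is at least $W$. Otherwise Lemma 2.1 gives $w^+(I)\ge(1-\lambda)\alpha t(I)\ge W$. As $W\ge K^{|I|}\Lambda$, the claim follows.

We always have $\Lambda^+\ge\Lambda/L$. So $\Lambda$ never falls below the smaller of its initial value and $\Lambda_0/L$. The initial value is at least $K^{-n}/(n^2\rho)$.

Finally, the vectors $\sqrt w\,\Delta x/x$ and $\sqrt w\,\Delta s/s$ are orthogonal and sum to $t/\sqrt w$. With $x^Ts=1$ we have $\sum_i|t_i|\le2$, and thus $\alpha_{\max}\ge w_{\min}/2\ge\Lambda/2$. Now (2) gives the result. $\square$

For Theorem 1.1 we need to give the variables unequal influence on $\mu_h$.

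**Lemma 2.2** *Assign positive rational multiplicities $\kappa_i$ with sum $1$ to the variables of an LO problem, and put*

$$G=\sum_iw_i,\qquad H=\sum_i\frac{\kappa_i^2}{w_i},\qquad M=G\varphi(GH),\qquad g_i=\Big(\frac{M\kappa_i}{w_i}\Big)^2.\tag{5}$$

*Any sequence of steps $\lambda\alpha_{\max}$ along the directions (4), with these $g_i$, lifts to a run of Algorithm 1 on a larger problem. That run has gap $G$ and ratio $\rho=GH$. Moreover, $\sum_ig_iw_i\le G$.*

**Proof:** Choose $n$ so that all $n_i=n\kappa_i$ are integers. Add $n_i-1$ copies of $x_i$, each of cost zero and constrained to equal $x_i$. A slack vector of the new problem is feasible exactly when its sums over the groups are feasible for the old one.

Split $s_i$ and $\Delta s_i$ equally within each group. The products become $w_i/n_i$, so $\mu_{gap}=G/n$, $\mu_h=1/(nH)$ and $\mu=M/n$. The lifted direction solves (1), and $\alpha_{\max}$ is unchanged. Lastly, $\sum_i g_iw_i=G\rho\varphi(\rho)^2$. $\square$

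## 3 A Jamming Problem with Eleven Variables

In this section $g$ in (4) is a free parameter. Given $x_l^*\in(0,1)$, $s_l^*>0$ and $\gamma_l$ for $l=1,\dots,5$, consider

$$\min\Big\{\sum_l\tilde x_l:\ x_l+\tilde x_l=1,\quad x_0=\sum_l\gamma_l(x_l-x_l^*),\quad x_0,x_l,\tilde x_l\ge0\Big\}.\tag{6}$$

The dual slacks are constrained by $\tilde s_l=1+s_l+\gamma_ls_0$. A feasible pair is therefore described by $s_0$ and the vector $\delta\in\Re^{10}$ with blocks

$$(\delta_l^x,\delta_l^s)=(x_l-x_l^*,\ s_l-s_l^*).$$

We have $x_0=\ell(\delta):=\sum_l\gamma_l\delta_l^x$. The run will converge to the point $\delta=0$, $s_0=0$, whose gap is positive.

The ten equations (4) that do not belong to $x_0$ are nonsingular in $\Delta\delta$ near this point. They give

$$\Delta\delta=\tilde V(\delta,s_0,g)+\Delta s_0\,\tilde u(\delta,s_0)$$

with smooth $\tilde V$ and $\tilde u$, neither of which involves $g_0$. For $V(\delta)=\tilde V(\delta,0,0)$ and $u=\tilde u(0,0)$, direct elimination yields

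$$V(\delta)_l=\frac{\big(x_l(1-x_l),\,-s_l(1+s_l)\big)}{x_l+s_l},\qquad R:=\ell(u)=\sum_l\frac{\gamma_l^2x_l^*(1-x_l^*)}{x_l^*+s_l^*}.$$

Define a symmetric product on $\Re^{10}$ by

$$(\delta\circ\bar\delta)_l=\frac{\delta_l^x\bar\delta_l^s+\delta_l^s\bar\delta_l^x}{x_l^*+s_l^*}\,(1,1),$$

and put

$$e_1=V(0),\quad e_2=e_1\circ e_1,\quad e_3=e_1\circ e_2,\quad e_4=e_1\circ e_3,\quad e_5=e_2\circ e_2.$$

Expanding $s\Delta x+x\Delta s=-xs$ around $\delta=0$ gives the exact identity

$$V=e_1-\delta-\delta\circ V-\tfrac12\,\delta\circ\delta.\tag{7}$$

**Lemma 3.1** *For suitable rational $(x_l^*,s_l^*)$, the $x$-parts of $e_1,\dots,e_5$ form a basis of $\Re^5$.*

**Proof:** The $x$-entry of a block of $e_j$ is a rational function $f_j$ of the base point $(x,s)$ of that block. As $x\to0$, the five quotients $f_j/x$ tend to

$$\frac1s,\qquad-\frac{2(1+s)}{s^2},\qquad\frac{2(1+s)^2}{s^3},\qquad-\frac{2(1+s)^3}{s^4},\qquad0.$$

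The first four limits are linearly independent, and $f_5\not\equiv0$. So $f_1,\dots,f_5$ are independent, and their values at some five rational points form a nonsingular matrix. $\square$

We fix such points and require $\ell(e_1)=\ell(e_2)=\ell(e_3)=0$. The values $\ell(e_4)$ and $\ell(e_5)$ remain free. Let $\mathcal Y$ be a complement of $\operatorname{span}\{e_1,e_2,e_3\}$ that contains $e_4$ and $e_5$. We introduce coordinates $r>0$ and $\zeta=(a,d,\eta,\hat s)$, with $\eta\in\mathcal Y$, by

$$\delta=-re_1-r^2ae_2-r^3de_3+r^4\eta,\qquad s_0=r^4\hat s.$$

Then $x_0=r^4\hat x$ with $\hat x=\ell(\eta)$. We also put $\hat g_0=rg_0$, and $\hat g_i=g_i/r^3$ for the other ten variables. Finally, let

$$F=(1+a+d)\ell(e_4)+a\ell(e_5).$$

**Lemma 3.2** *Consider a point with $r=0$, $\hat g=0$, $\hat x,\hat s>0$ and $\lambda(\hat x+R\hat s)<|F|$. Near this point there are smooth functions $\beta,p,\Psi$ of $(r,\zeta,\hat g)$ such that, for $r>0$, the step $\alpha=\lambda\alpha_{\max}$ is given by*

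$$\alpha=r\beta,\qquad r^+=rp,\qquad\zeta^+=\Psi.$$

*At $r=0$, $\hat g=0$, with $\sigma=\operatorname{sign}F$, we have*

$$\beta=\frac{\lambda(\hat x+R\hat s)}{|F|},\qquad p=1-\beta,\qquad p^2a^+=a-\beta,\qquad p^3d^+=d-\beta(1+a),$$

$$p^4\hat x^+=(1+\sigma\lambda)\hat x,\qquad p^4\hat s^+=(1-\sigma\lambda)\hat s,$$

$$p^4\eta^+=\eta+\beta\big((1+a+d)e_4+ae_5\big)-\sigma\lambda\hat s\,u_{\mathcal Y},\tag{8}$$

*where $u_{\mathcal Y}$ is the $\mathcal Y$-component of $u$.*

**Proof:** Comparing powers of $r$ in (7) gives

$$\begin{aligned}V={}&e_1+r(e_1+e_2)+r^2\big((a+\tfrac12)e_2+(1+a)e_3\big)\\&+r^3\big((a+d+\tfrac12)e_3+(1+a+d)e_4+ae_5\big)+\mathcal O(r^4).\end{aligned}\tag{9}$$

Let $\mathcal E$ denote any smooth function that vanishes at $r=0$, $\hat g=0$. Then $\tilde V=V+r^3\mathcal E$. Write $\Delta x_0=r^3\dot x$ and $\Delta s_0=r^3\dot s$. The two remaining equations are

$$\dot x=F+\mathcal E+(R+\mathcal E)\dot s,\qquad\frac{\dot x}{\hat x}+\frac{\dot s}{\hat s}=\hat g_0-r.$$

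Their solution is smooth, and at $r=0$, $\hat g=0$ it satisfies

$$\frac{\dot x}{\hat x}=-\frac{\dot s}{\hat s}=\frac F{\hat x+R\hat s}.$$

Thus exactly one of $x_0,s_0$ decreases, at a relative speed of order $1/r$. All variables outside this pair have bounded relative speeds. This determines $\beta$. The other formulas follow by taking the components of $\delta+\alpha\Delta\delta$ along $e_1,e_2,e_3,\mathcal Y$ and dividing them by $r,r^2,r^3,r^4$, respectively. $\square$

We want the sign of $F$ to alternate. The reason for going as far as $r^3$ in (9) is that two new vectors appear there, and the ratio of their coefficients depends on the pattern of steps.

**Lemma 3.3** *For every $\lambda\in(0,1)$ there is a rational $\gamma$ such that $\Psi(0,\cdot,0)$ has an orbit $\zeta_0^*,\zeta_1^*$ of period two. Both points satisfy the assumptions of Lemma 3.2.*

**Proof:** Let $\vartheta=(1-\lambda^2)^{1/4}$. Take $p_0,p_1\in(0,1)$ with $p_0p_1=\vartheta$, and put $\beta_j=1-p_j$. Define $a_j,d_j$ by the nonsingular equations

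$$a_j=\beta_j+p_j^2a_{1-j},\qquad d_j=\beta_j(1+a_j)+p_j^3d_{1-j}\qquad(j=0,1).$$

As $\beta_1\to0$, both $a_j$ tend to $a=1/(1+\vartheta)>1/2$, and both $d_j$ tend to $d=a^2(1+a)/(1-a+a^2)$. Up to terms $\mathcal O(\beta_1^2)$ we have

$$a_1-a_0=\beta_1(1-2a),\qquad d_1-d_0=\beta_1(1+a-3d).$$

It follows that

$$a_0(1+d_1)-a_1(1+d_0)=-\beta_1\frac{(2a-1)^2}{1-a+a^2}+\mathcal O(\beta_1^2).$$

Fix a small $\beta_1>0$ for which this is nonzero. The vectors $(1+a_j+d_j,\,a_j)$ are then independent. Hence we can choose rational $\ell(e_4),\ell(e_5)$ so that the corresponding values of $F$ satisfy

$$F_0>0>F_1,\qquad1-\lambda<\frac{p_0^4\beta_1|F_1|}{\beta_0F_0}<1+\lambda.$$

This fixes a rational $\gamma\ne0$, and so $R>0$. By the last inequalities, the system

$$\hat x_0+R\hat s_0=\frac{\beta_0F_0}\lambda,\qquad(1+\lambda)\hat x_0+(1-\lambda)R\hat s_0=\frac{p_0^4\beta_1|F_1|}\lambda$$

has a positive solution. Put $\hat x_1=(1+\lambda)\hat x_0/p_0^4$ and $\hat s_1=(1-\lambda)\hat s_0/p_0^4$. Then $\beta_j=\lambda(\hat x_j+R\hat s_j)/|F_j|$ for both $j$. The second step returns to $(\hat x_0,\hat s_0)$, because $(p_0p_1)^4=1-\lambda^2$.

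With these data, the affine recursion (8) has a unique two-periodic solution $\eta_0,\eta_1$. Both $\ell(\eta_j)$ and $\hat x_j$ solve the scalar recursion obtained by applying $\ell$ to (8). Its periodic solution is also unique, so $\ell(\eta_j)=\hat x_j$. $\square$

It remains to pass from $r=0$ to $r>0$ in the presence of centering terms. We use the classical Lyapunov–Perron construction together with Tychonoff's fixed point theorem. The latter states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.

Extend $\zeta_k^*$ and $p_k$ periodically, and let $J_k=\partial_\zeta\Psi(0,\zeta_k^*,0)$. Fix $\nu\in(0,1]$. Choose $\chi\in(\vartheta^{\nu/2},1)$ such that $\chi^2$ is not the modulus of an eigenvalue of $J_1J_0$. For $\bar r>0$ put $\bar r_k=\bar r\prod_{j<k}p_j$, and let $\mathcal K$ be the set of sequences $\mathbf z=(r_k,\zeta_k)_{k\ge0}$ with

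$$\bar r_k/2\le r_k\le2\bar r_k,\qquad\|\zeta_k-\zeta_k^*\|\le\bar r^{2\nu/3}\chi^k.$$

This set is convex, and it is compact in the product topology. For small $\bar r$, its members are strictly feasible sequences that converge to $\delta=0$, $s_0=0$, and they satisfy $\sum_k r_k=\mathcal O(\bar r)$.

**Lemma 3.4** *Let $\bar r$ be sufficiently small. On the pairs $(\mathbf z,\hat{\mathbf g})$ with $\mathbf z\in\mathcal K$ and $\|\hat g^{(k)}\|\le r_k^\nu$ for all $k$, there is a continuous map $\Gamma$ into $\mathcal K$ with the following property. If $\Gamma(\mathbf z,\hat{\mathbf g})=\mathbf z$, then $\mathbf z$ is generated by the steps of Lemma 3.2 with parameters $\hat g^{(k)}$.*

**Proof:** Put

$$f_k=\Psi(r_k,\zeta_k,\hat g^{(k)})-\zeta_{k+1}^*-J_k(\zeta_k-\zeta_k^*).$$

By smoothness, $\|f_k\|=\mathcal O(\|\zeta_k-\zeta_k^*\|^2+r_k^\nu)=\mathcal O(\bar r^\nu\chi^k)$.

We solve $\xi_{k+1}=J_k\xi_k+f_k$ by first passing to even indices. In the spectral subspace of $J_1J_0$ for eigenvalues of modulus below $\chi^2$, we sum forward from zero. In the complementary spectral subspace, we sum backward from infinity. This gives $\|\xi_k\|=\mathcal O(\bar r^\nu\chi^k)$. The sums converge uniformly, so each $\xi_k$ is continuous in $(\mathbf z,\hat{\mathbf g})$.

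Define $\Gamma$ by

$$r_k'=\bar r\prod_{j<k}p(r_j,\zeta_j,\hat g^{(j)}),\qquad\zeta_k'=\zeta_k^*+\xi_k.$$

Since $|\log(r_k'/\bar r_k)|=\mathcal O(\bar r^{2\nu/3})$, the image lies in $\mathcal K$ for small $\bar r$. At a fixed point, the definitions reduce to the required recursions. $\square$

**Proof of Theorem 1.2(ii):** On $\mathcal K$, the product $x_0s_0$ has exact order $r^8$ and the other products have exact order $1$. Hence $\rho$ has order $r^{-8}$ and $\mu=\mathcal O(r^{8\theta})$. The centering terms of Algorithm 1 therefore satisfy

$$\hat g_0=\mathcal O(r^{16\theta-15}),\qquad\hat g_i=\mathcal O(r^{16\theta-3})\quad(i\ne0).$$

Take $0<\nu<\min\{1,16\theta-15\}$ and $\bar r$ small. These terms define a continuous function $\hat{\mathbf g}(\mathbf z)$ that meets the bound of Lemma 3.4. A fixed point of $\mathbf z\mapsto\Gamma(\mathbf z,\hat{\mathbf g}(\mathbf z))$ is a jamming run. $\square$

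## 4 Jamming from Inside the Neighborhood

The run of Section 3 starts with a large $\rho$. Giving its variables small multiplicities hides this from $\mu_h$, but then the target is too large for Lemma 3.4. We therefore add a block, called the *driver*, that makes $\mu_h$ exponentially small in $T$ very short steps and does not interfere afterwards.

Throughout this section $\varphi=\varphi_\tau$, and $T$ is a large power of $4$. Asymptotic notation refers to $T\to\infty$ with $\lambda$ and $\tau$ fixed.

### 4.1 The driver

The driver consists of *cells* $l$, each with two primal variables $X_l,S_l$. Put $U=X+S$ and $Z=X-S$. The constraints are

$$Z-QU=\text{const},$$

where $Q$ is orthogonal and the constant is determined by the starting point $(X^0,S^0)$. The cost vector is $(S^0,X^0)$.

Any two solutions of the homogeneous constraints satisfy

$$X^TS'+S^TX'=\tfrac12(U^TU'-Z^TZ')=0.$$

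So $(S,X)$ is a feasible dual slack whenever $(X,S)$ is primal feasible. We use only such pairs, and give both variables of a cell the same multiplicity. With $w_l=X_lS_l$, the direction is then the solution of

$$\Delta Z=Q\Delta U,\qquad\Delta U_l=\frac{Z_l}{U_l}\Delta Z_l+f_l,\qquad f_l=\frac{2w_l(g_l-1)}{U_l}.\tag{10}$$

This system is nonsingular, because $|Z_l|<U_l$.

There are $T$ *source* cells $B_1,\dots,B_T$, and $T$ *lines*, the $j$th of which consists of the cells $(j,1),\dots,(j,T)$. Let $\Omega$ be an orthogonal $T\times T$ matrix with entries $\pm T^{-1/2}$, that is, a normalized Hadamard matrix. Up to additive constants, the constraints are

$$Z_{(j,1)}=\sum_i\Omega_{ji}U_{B_i},\qquad Z_{(j,i+1)}=U_{(j,i)},\qquad Z_{B_j}=U_{(j,T)}.$$

We call $(1,1)$ the *anchor* and denote it by $\star$. The signs $\sigma_i$ of $\Omega_{1i}$ can be prescribed by changing the signs of columns. The starting state $q^0$ and the multiplicities are as follows.

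| Cell | $X^0=S^0$ | Multiplicity |
|---|---|---|
| anchor | $T^{-4}$ | $\omega T^{-8}$ |
| other line cells | $T^{-2}$ | $T^{-4}$ |
| source $B_i$ | $\varepsilon_i^3$ | $\varepsilon_i^4$ |

The rational numbers $\omega\in[1,2]$ and $\varepsilon_i\in(0,1/T]$ are chosen below.

We first define *ideal states* $q^1,\dots,q^T$. In $q^{i-1}$ we will have $Z=0$ on all sources and at all line positions $\ge i$. Solve (10) there with $f$ equal to the unit vector of $B_i$. The solution has the following form:

- $\Delta X=\Delta S=1/2$ at $B_i$, and the other sources do not move;
- $|\Delta Z|=T^{-1/2}$ at the first position of each line;
- $|\Delta Z|$ does not increase along a line, and it vanishes beyond position $i$;
- $\Delta X/X=-\Delta S/S=\Delta Z/U$ on all line cells.

As long as the anchor has the smallest $U$ among the line cells, the ratio test gives the step $\lambda\sqrt T\,U_\star$. Let $q^i$ be the result of this step, with the summand $\varepsilon_i^3$ dropped from both variables of $B_i$. The step multiplies $X_\star$ by $1+\sigma_i\lambda$ and $S_\star$ by $1-\sigma_i\lambda$. On every line cell it changes $U$ and $Z$ by at most $\lambda U_\star$.

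Choose $\sigma_i=1$ if $X_\star\le T^{-4}$ in $q^{i-1}$, and $\sigma_i=-1$ otherwise. By induction, in $q^i$ we have

$$w_\star=(1-\lambda^2)^iT^{-8},\qquad(1-\lambda)T^{-4}\le X_\star\le2T^{-4},\qquad S_\star\le2T^{-4}.\tag{11}$$

The other line cells have $U=2T^{-2}+\mathcal O(T^{-3})$ and $Z=\mathcal O(T^{-3})$. So the anchor does keep the smallest $U$ among the line cells.

### 4.2 The complete problem

We take the direct sum of three blocks:

1. problem (6) with $\gamma$ from Lemma 3.3, its cost divided by $T$, and all multiplicities equal to $T^{-100}$;
2. a single variable fixed at $1$, with starting slack $1$, which receives the remaining multiplicity $1-o(1)$;
3. the driver.

All data are rational. Dividing the cost by $T$ divides the slacks by $T$, and changes neither (4) nor the ratio test. The blocks interact only through $M$ and $\alpha$.

For the first block we use $\mathcal K$ with $\nu=1/2$ and $\bar r=T^{-20}$. Let $\mathcal Z$ be the compact set of initial points of its sequences. Fix $\varepsilon_0\in(0,1/T]$ so small that moving a point of $\mathcal Z$ by at most $2\varepsilon_0$ changes each variable by at most a factor $2$.

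We allow the first block to start at any feasible point within $\varepsilon_0$ of $\mathcal Z$. Its products then lie between the orders $T^{-161}$ and $T^{-1}$. Hence at every allowed start

$$G=1+o(1),\qquad H=1+o(1).\tag{12}$$

**Lemma 4.1** *The $\varepsilon_i$ can be chosen so that the following holds from every allowed start. The first $T$ steps have total length at most $\varepsilon_0$, and they move the first two blocks by at most $\varepsilon_0$. After step $i\le T$, each driver variable is within a factor $1\pm\varepsilon_0$ of its value in $q^i$.*

**Proof:** During these steps $G\le2$, so $g_lw_l\le2$ for every variable. By Lemma 2.1, $H\le2(1-\lambda)^{-2T}$. Then (3) gives $M\ge M_0$, where $M_0>0$ does not depend on the $\varepsilon_i$. The relative speeds in the first two blocks are also bounded independently of the $\varepsilon_i$, as long as these blocks have moved by at most $\varepsilon_0$.

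We choose $\varepsilon_T,\dots,\varepsilon_1$ in this order, together with neighborhoods $\mathcal N_i$ of $q^i$ in the space of all positive $(X,S)$. Each $\mathcal N_i$ is taken within the stated relative tolerance. Note that the constants in the constraints do not enter (10).

Suppose that $\varepsilon_{i+1},\dots,\varepsilon_T$ and $\mathcal N_i$ are fixed. In a small relative neighborhood of $q^{i-1}$ we have

$$f_{B_i}\ge\frac{M_0^2}{8\varepsilon_i}-1.$$

All other $f_l$ are bounded there, independently of $\varepsilon_1,\dots,\varepsilon_i$. The matrix of (10) at $q^{i-1}$ does not depend on $\varepsilon_i$. Hence, as $\varepsilon_i$ and the relative size of the neighborhood tend to zero, the direction divided by $f_{B_i}$ tends uniformly to the ideal direction.

Both variables of $B_i$ increase along this direction, and all other variables are bounded away from zero. So $\alpha f_{B_i}$ tends to the ideal step, $\alpha$ tends to zero, and the new state tends to $q^i$. We can therefore fix $\varepsilon_i$ and $\mathcal N_{i-1}$ so that step $i$ maps $\mathcal N_{i-1}$ into $\mathcal N_i$. We can also ensure that its length, and the displacement of the first two blocks, are at most $\varepsilon_0/T$. Since $q^0\in\mathcal N_0$, the lemma follows. $\square$

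By (11), after $i\le T$ steps we have

$$\rho=(1+o(1))\big(1+2\omega^2T^{-8}(1-\lambda^2)^{-i}\big),$$

uniformly in $i$ and in the start. Before fixing the $\varepsilon_i$, we choose $\omega$ so that the geometric sequence $2\omega^2T^{-8}(1-\lambda^2)^{-i}$ avoids $\tau/2-1$ by a relative margin depending only on $\lambda$. Then $\rho$ never equals $\tau/2$, the only discontinuity of $\varphi_\tau$. So the state after $T$ steps depends continuously on the start.

In that state all cells have $U\ge2T^{-5}$, and the last cell of each line has $|Z|\le U/4$. The next lemma shows that the driver now moves slowly.

**Lemma 4.2** *Suppose that $G\le2$, that all cells have $U\ge T^{-5}$, and that the last cell of each line has $|Z|\le U/2$. Then all $\Delta U_l$ and $\Delta Z_l$ are $\mathcal O(T^5)$. No driver variable decreases at a relative speed above $\mathcal O(T^{10})$.*

**Proof:** By Lemma 2.2, $\Sigma:=\sum_l|f_l|\le8T^5$. Follow (10) from the sources along the lines and back. As $\Omega$ is orthogonal, the vector $\Delta U_B$ of source components satisfies

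$$\|\Delta U_B\|\le\tfrac12\|\Delta U_B\|+\Sigma.$$

Hence all $|\Delta U_l|$ and $|\Delta Z_l|$ are at most $3\Sigma$. Moreover,

$$\frac{\Delta X_l}{X_l}=\frac{\Delta Z_l+S_l(g_l-1)}{U_l}\ge-\frac{|\Delta Z_l|}{U_l}-1,$$

and the same lower bound holds for $\Delta S_l/S_l$. $\square$

**Proof of Theorem 1.1:** Let $\mathcal B$ be the closed ball of radius $\varepsilon_0$ in the space of feasible displacements of the first block. We define a self-map of $\mathcal K\times\mathcal B$.

Given $(\mathbf z,v)$, let $z_0\in\mathcal Z$ be the initial point of $\mathbf z$. Start the first block at $z_0+v$ and perform $T$ steps on the complete problem. Let $z'$ be the resulting point of the first block. By Lemma 4.1, $v':=z_0+v-z'$ lies in $\mathcal B$.

We continue with an auxiliary process. At stage $k=0,1,\dots$, we place the first block at $(r_k,\zeta_k)$ and compute all $g_i$ from (5). This gives $\hat g^{(k)}$. We then move the other two blocks along their directions with the step

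$$\alpha_k=r_k\,\beta(r_k,\zeta_k,\hat g^{(k)}).$$

We claim that at every stage these two blocks are strictly feasible, the assumptions of Lemma 4.2 hold, $G=1+o(1)$, and

$$w_\star\le4(1-\lambda^2)^TT^{-8}.\tag{13}$$

These statements hold at stage $0$. Assume them up to stage $k$. By (13),

$$H\ge H_\star:=\tfrac14T^{-8}(1-\lambda^2)^{-T}.$$

So $\rho>\tau$ and $M=1/H$. We also have $H\ge T^{-200}/w_0$, where $w_0=x_0s_0$ has exact order $r_k^8/T$. A weighted geometric mean of these two bounds gives

$$M\le H_\star^{-1/32}\,(T^{200}w_0)^{31/32}.$$

In the first block we therefore have

$$g_0\le T^{\mathcal O(1)}H_\star^{-1/16}r_k^{-1/2},\qquad g_i\le T^{\mathcal O(1)}H_\star^{-1/16}r_k^{31/2}\quad(i\ne0).$$

Since $H_\star$ grows exponentially in $T$, it follows that $\|\hat g^{(k)}\|\le r_k^{1/2}$. Thus $\alpha_k$ is well defined, and $\sum_{j\le k}\alpha_j=\mathcal O(T^{-20})$ uniformly in $k$.

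By Lemma 4.2, the driver stays positive and each of its variables moves by $\mathcal O(T^{-15})$ in total. The slack of the second block moves at bounded speed. Finally, $M\le w_\star/\kappa_\star^2$ implies $g_\star\le\kappa_\star^{-2}\le T^{16}$. By Lemma 2.1, $w_\star$ grows in total by a factor of at most $\exp(\mathcal O(T^{-4}))$. This proves the claim at stage $k+1$.

Each $\hat g^{(k)}$ depends continuously on $(\mathbf z,v)$. Hence the map

$$(\mathbf z,v)\mapsto\big(\Gamma(\mathbf z,\hat{\mathbf g}),\,v'\big)$$

has a fixed point. There $z'=z_0$, and the first block follows $\mathbf z$ by Lemma 3.4.

The maximal feasible step of the first block is $\alpha_k/\lambda=\mathcal O(T^{-20})$. The other two blocks allow steps of order at least $T^{-10}$. So $\alpha_k=\lambda\alpha_{\max}$ for the complete problem, and the auxiliary process is the true continuation of the first $T$ steps.

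The first block converges because $\mathbf z\in\mathcal K$. The other two converge because their directions are bounded and the steps are summable. The sum of all steps is $o(1)$, so by (2) the limiting gap is $1-o(1)$ times the initial one. By (12), the initial ratio is $\rho=1+o(1)$. Taking $T$ large and applying Lemma 2.2 completes the proof. $\square$

**Corollary 4.3** *Let $\tau\ge10$ and $\lambda\in(0,1)$. On one fixed rational problem, the number of iterations that Algorithm 1 with $\varphi_\tau$ needs to halve the gap is unbounded over the rational starting points with $\rho\le2$.*

**Proof:** Take the run constructed above with $\varepsilon=1/4$. It never meets $\rho=\tau/2$, so each iterate depends continuously on the starting point. Rational points are dense among the strictly feasible ones. $\square$

## 5 Concluding Remarks

Our examples do not affect the theorem of [6], whose line search keeps the iterates in the neighborhood. They show that the method needs a safeguard in order to converge at all, and that no constant damping of the ratio test can serve as one. Replacing the target by $\sigma\mu^*$ with fixed $\sigma\in(0,1)$ restores convergence. The rate proved in Theorem 1.2(i) is independent of the data, but it does not give a polynomial iteration bound.

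The small example also applies to the classical Newton direction, for which $g_i=\mu/w_i$ in (4). There $\hat g_0=\mathcal O(r^{8\theta-7})$ and $\hat g_i=\mathcal O(r^{8\theta-3})$ for $i\ne0$. The proof of Theorem 1.2(ii) then gives a jamming run whenever $\theta>7/8$, and in particular for the target $\mu_h$.

Several questions remain. We have not decided what happens for direction (1) when $3/4\le\theta\le15/16$. Our starting points come from a fixed point argument, and we do not claim that jamming occurs on an open set of them. Finally, the driver relies on the very small products allowed by the neighborhood $\rho\le\tau$, which Peng and Terlaky suspected of being too large. We do not know whether Algorithm 1 with $\varphi_\tau$ can jam when it starts exactly on the central path.
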